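\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IRS}{\mathrm{IRS}}
\newcommand{\convlaw}{\xrightarrow{\ \mathcal{D}\ }}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Property}

\title{A coupling proof of the Central Limit Theorem for the Increment
Ratio Statistic of multifractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We give a short, self-contained proof of the Central Limit Theorem for
the localized Increment Ratio Statistic of multifractional Brownian
motion, at one or several times. The increments are coupled with
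independent blocks through the square roots of two covariance matrices,
and Lindeberg's theorem then applies. The bandwidth condition
$\gamma(1+\eta)>1$ of Bertrand, Fhima and Guillin is relaxed to
$\gamma(1+2\eta)>1$. For the increments of the observed path a second
condition, absent from their statement, is required. We show that it is
sharp.
\end{abstract}

\section*{Introduction}

This note gives an elementary proof of the main theorem of Bertrand,
Fhima \& Guillin \cite[Theorem~2]{BFG}, a Central Limit Theorem (CLT)
for the localized Increment Ratio Statistic (IRS) of multifractional
Brownian motion (mBm).

The roughness of fractional Brownian motion (fBm) is set by a single
number, its Hurst index. In mBm, due to Peltier \& L\'evy V\'ehel
\cite{PLV} and Benassi \emph{et al.} \cite{BJR}, this number becomes a
function $H$ of time, here of H\"older regularity $\eta$. The IRS comes
from Surgailis \emph{et al.} \cite{STV} and Bardet \& Surgailis
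\cite{BS11}. To estimate $H(s)$ from a path sampled with step $1/n$, one
computes it on the roughly $N=2n^{1-\gamma}$ observations within
distance $n^{-\gamma}$ of $s$.

We know of two earlier arguments for the CLT. That of \cite{BFG} freezes
the Hurst index by means of a wavelet expansion, and then quotes a
perturbation lemma and the Breuer--Major theorem \cite{BM,Arc}. It has a
gap. Since the IRS is scale invariant, the freezing error must be
divided by the size $n^{-H(s)}$ of the increments, and the proof of
\cite[Lemma~1]{BFG} omits this factor. The closest work is Bardet \&
Surgailis \cite[Theorem~2 and Proposition~3]{BS13}, see also
\cite[Theorem~2.1]{LP}. Within a more general study, they prove the CLT
for second order differences under conditions \eqref{A} and \eqref{B}
below, with $\sup H$ in \eqref{B}. They expand the covariance of the
increments of mBm, with a remainder controlled as a function of the lag,
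and rely on a CLT for Gaussian triangular arrays which is proved by
cumulants and diagrams \cite{BSarr}.

Our proof rests on one observation. If two Gaussian arrays of length $N$
have covariance matrices within $o(\sqrt N)$ of that of the increments
of fBm, in Hilbert--Schmidt norm, then they can be coupled so that their
IRS have the same fluctuations. Freezing the Hurst index, making
distinct windows independent, and cutting each window into long
independent blocks are all changes of this size. A single coupling
therefore leads from mBm to sums of bounded independent variables. The
freezing error needs only a uniform bound, with no decay in the lag, and
the CLT at several times needs no further argument. We use no wavelets,
diagrams or Malliavin calculus, and the only limit theorem we quote is
Lindeberg's.

Several ingredients are borrowed. Freezing is the idea of \cite{BFG},
and the leading error term in Lemma~\ref{lem:loc} already appears in
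\cite[Proposition~2]{BS13}. Lemma~\ref{lem:geb} is the inequality of
Gebelein \cite{Geb} in the form of Arcones \cite[Lemma~1]{Arc}; see
\cite{NPY} for another use of it in this area. The first bound in
\eqref{PS} is a weak form of the Powers--St{\o}rmer inequality
\cite{PS}. Blocking goes back to Bernstein. For stationary processes, a
related approximation through the square root of the spectral density
was used by Malevich \cite{Mal} and Cuzick \cite{Cuz}.

The statement in \cite{BFG} needs two comments. First, its normalization
$n^{(1-\gamma)/2}$ should be $\sqrt{2n^{1-\gamma}}$, or else the
limiting variance should be halved. Second, its notation
$\Delta_aB_{H(t_k)}(t_k)$ has two readings. If the index $H(t_k)$ is
held fixed inside each increment, we prove the theorem on its whole
range of parameters, and beyond. If the increments are those of the
observed path, as estimation requires, the theorem is false on part of
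that range. We prove it under \eqref{B}, and we give a counterexample
whenever \eqref{B} fails.

Section~\ref{s1} fixes the notation for fBm and the IRS, and
Section~\ref{s2} describes the freezing. The results are stated in
Section~\ref{s3} and proved in Section~\ref{s4}.

\section{Background on fBm and the Increment Ratio Statistic}\label{s1}

We write $|\cdot|$ for the Euclidean norm of a (column) vector and the
Hilbert--Schmidt norm of a matrix, and $\|\cdot\|_2$ for the norm of
$L^2(\Omega)$. Constants $C$ do not depend on $n$ or on time indices,
and are uniform for Hurst indices in a compact subset of $(0,1)$.

\subsection{FBm and its generalized increments}

Let $W$ be a complex Wiener measure, with the symmetry that makes the
field
\[
B(h,t)=\int_\R(1-e^{it\xi})\,|\xi|^{-h-1/2}\,dW(\xi),
\qquad h\in(0,1),\ t\in\R,
\]
real valued. For each $h$, the process $B(h,\cdot)$ is a fBm with Hurst
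index $h$.

Fix a real filter $a=(a_0,\dots,a_L)$ of order $p\ge1$. This means that
$g(u)=\sum_q a_qe^{iqu}$ has a zero of order $p$ at the origin, so that
$|g(u)|\le C\min(1,|u|)^p$. The binomial filters used in \cite{BFG} have
$g(u)=(e^{iu}-1)^p$. With $t_k=k/n$, put
\[
\Delta_af(t_k)=\sum_{q=0}^La_qf(t_{k+q}),\qquad
D_kf=\big(\Delta_af(t_k),\,\Delta_af(t_{k+1})\big),\qquad
V_k(h)=n^hD_kB(h,\cdot).
\]
Each coordinate of $V_k(h)$ is a Wiener integral whose kernel has
modulus $n^h|g(\xi/n)|\,|\xi|^{-h-1/2}$. The substitution $\xi=nu$ gives
\begin{equation}\label{covV}
\E\big[V_k(h)V_l(h')^\top\big]=\Gamma_{(h+h')/2}(k-l),\qquad
\Gamma_h(j)=\begin{pmatrix}r_h(j)&r_h(j-1)\\ r_h(j+1)&r_h(j)\end{pmatrix},
\end{equation}
where, with $c_h=\int_\R(1-\cos u)|u|^{-2h-1}du$,
\[
r_h(j)=\int_\R\cos(ju)\,|g(u)|^2|u|^{-2h-1}du
=-c_h\sum_{q,q'}a_qa_{q'}|j+q-q'|^{2h}.
\]
The integral shows that $r_h(j)$ is smooth in $h$ and that
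$|r_h(1)|<r_h(0)$, so $\Gamma_h(0)$ is positive definite. Since
$\sum a_qa_{q'}P(q-q')=0$ for every polynomial $P$ of degree less than
$2p$, Taylor's formula applied to the sum gives
\begin{equation}\label{decay}
|\Gamma_h(j)|\le C(1+|j|)^{2h-2p}.
\end{equation}
This bound is square summable when $h<p-1/4$, that is, for $h<3/4$ if
$p=1$ and for all $h\in(0,1)$ if $p\ge2$.

\subsection{The Increment Ratio Statistic}

The IRS of a path $f$ is an average of the numbers $\psi(D_kf)$, where
\[
\psi(x_1,x_2)=\frac{|x_1+x_2|}{|x_1|+|x_2|},\qquad\psi(0,0)=1.
\]
The function $\psi$ is even, scale invariant and takes values in
$[0,1]$. Its numerator and denominator are Lipschitz, whence
\begin{equation}\label{lip}
|\psi(x)-\psi(y)|\le C|x-y|/|y|\qquad(y\ne0).
\end{equation}
Let $\Phi(S)$ be the mean of $\psi$ under the law $\mathcal N(0,S)$.
Differentiating the Gaussian density shows that $\Phi$ is smooth on
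positive definite matrices. The limiting mean and variance of the IRS
will be
\[
\Lambda_a(h)=\Phi(\Gamma_h(0)),\qquad
\Sigma_a^2(h)=\sum_{j\in\ZZ}\cov\big(\psi(V_0(h)),\psi(V_j(h))\big).
\]
Neither depends on $n$, and $\Lambda_a$ is smooth. The following
description of $\Lambda_a$, with the formula of \cite{BS11}, is part of
the statement in \cite{BFG}. It is not used in the proof of the CLT.

\begin{prop}[The limiting mean]\label{prop}
We have $\Lambda_a=\Lambda_0\circ\rho_a$, where
$\rho_a(h)=r_h(1)/r_h(0)$ and
\[
\Lambda_0(r)=\frac1\pi\arccos(-r)
+\frac1\pi\sqrt{\frac{1+r}{1-r}}\,\log\frac2{1+r}.
\]
Moreover $\Lambda_0'>0$ on $(-1,1)$, and $\Lambda_a$ is strictly
increasing.
\end{prop}

\section{From mBm back to fBm by freezing}\label{s2}

\subsection*{MBm and its localized IRS}

Let $H:[0,1]\to(0,1)$ belong to $\mathcal C^\eta$, with $0<\eta\le2$.
For $\eta\le1$ this means $|H(t)-H(t')|\le C|t-t'|^\eta$, and for
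$\eta>1$ it means $H'\in\mathcal C^{\eta-1}$. Write $H_k=H(t_k)$ and
$\mu=\min(\eta,1)$. The mBm is the process $X(t)=B(H(t),t)$. Its
normalized increments, in the observed and in the fixed-index reading,
are
\[
U_k=n^{H_k}D_kX,\qquad
\widetilde U_k=n^{H_k}\big(\Delta_aB(H_k,\cdot)(t_k),\
\Delta_aB(H_{k+1},\cdot)(t_{k+1})\big).
\]
For $\gamma,s\in(0,1)$ and $n$ large, let
$I(s)=\{k:|t_k-s|\le n^{-\gamma}\}$ and
\[
\IRS_n(s)=\frac1{\#I(s)}\sum_{k\in I(s)}\psi(U_k),\qquad
\widetilde\IRS_n(s)=\frac1{\#I(s)}\sum_{k\in I(s)}\psi(\widetilde U_k).
\]
The factors $n^{H_k}$ have no effect on these statistics. The rounding
conventions of \cite{BFG} change them by $O(n^{\gamma-1})$, which is
negligible in the CLT.

\subsection*{The freezing formula}

The map $h\mapsto B(h,t)$ is smooth with values in $L^2(\Omega)$. Each
differentiation multiplies the kernel by $-\log|\xi|$, so the
derivatives are bounded in $L^2(\Omega)$ uniformly in $t\in[0,1]$. For
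the first derivative $\dot B$, the substitution $\xi=nu$ gives
\begin{equation}\label{dotB}
\|\dot B(h,t_{k+q})-\dot B(h,t_k)\|_2\le Cn^{-h}\log n,
\qquad0\le q\le L+1.
\end{equation}
Put $\zeta_k=\dot B(H_k,t_k)$. By Taylor's formula in $h$ and
\eqref{dotB}, for the same $q$,
\[
\big\|X(t_{k+q})-B(H_k,t_{k+q})-(H_{k+q}-H_k)\zeta_k\big\|_2
\le C\big(n^{-2\mu}+n^{-\mu-H_k}\log n\big).
\]
Applying $n^{H_k}D_k$ and setting $b_k=n^{H_k}D_kH\in\R^2$, we obtain
\begin{equation}\label{freeze}
\|U_k-V_k(H_k)-b_k\zeta_k\|_2\le C\big(n^{H_k-2\mu}+n^{-\mu}\log n\big).
\end{equation}
Likewise, integrating \eqref{dotB} in $h$ between $H_k$ and $H_{k+1}$
gives
\begin{equation}\label{freeze2}
\|\widetilde U_k-V_k(H_k)\|_2\le Cn^{-\mu}\log n.
\end{equation}

\section{Main results}\label{s3}

The first result contains the CLT for fBm, and shows that it survives a
small change of the covariance matrix.

\begin{theo}[Gaussian arrays close to fBm]\label{th1}
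Let $h_1,\dots,h_m\in(0,1)$ be smaller than $p-1/4$, and let
$N=N_n\to\infty$. For each $n$, let $I$ be the union of disjoint
intervals of integers $I_1,\dots,I_m$ with $\#I_i\sim N$. For
$k,l\in I$, put $T_{kl}=\Gamma_{h_i}(k-l)$ if $k$ and $l$ lie in the
same $I_i$, and $T_{kl}=0$ otherwise. Let $(Y_k)_{k\in I}$ be centered,
jointly Gaussian vectors of $\R^2$ whose covariances
$A_{kl}=\E[Y_kY_l^\top]$ satisfy
\begin{equation}\label{HS}
\max_{k\in I}|A_{kk}-T_{kk}|\to0,\qquad
\sum_{k,l\in I}|A_{kl}-T_{kl}|^2=o(N).
\end{equation}
Then the series $\Sigma_a^2(h_i)$ converge absolutely, their sums are
nonnegative, and
\[
\Big(N^{-1/2}\sum_{k\in I_i}\big(\psi(Y_k)-\E\psi(Y_k)\big)\Big)_{i\le m}
\convlaw\mathcal N\big(0,\diag(\Sigma_a^2(h_i))_{i\le m}\big).
\]
\end{theo}

\begin{theo}[Multifractional Brownian motion]\label{th2}
Let $H\in\mathcal C^\eta$, and let $s_1,\dots,s_m\in(0,1)$ be distinct
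times such that $h_i=H(s_i)<p-1/4$. Assume that
\begin{equation}\label{A}\tag{A}
\gamma(1+2\eta)>1.
\end{equation}
\begin{itemize}
\item[i)] We have
\[
\sqrt{2n^{1-\gamma}}\,\Big(\widetilde\IRS_n(s_i)-\Lambda_a(h_i)\Big)_{i\le m}
\convlaw\mathcal N\big(0,\diag(\Sigma_a^2(h_i))_{i\le m}\big).
\]
\item[ii)] The same convergence holds for $\IRS_n$ if, in addition,
\begin{equation}\label{B}\tag{B}
1-\gamma<4(\eta-h_i)\qquad\text{for }i=1,\dots,m.
\end{equation}
\end{itemize}
\end{theo}

\begin{theo}[Sharpness of the second condition]\label{th3}
Let $a$ be a binomial filter and let $s,h\in(0,1)$ with $h<p-1/4$.
Assume \eqref{A} and $1-\gamma\ge4(\eta-h)$. Then there is
$H\in\mathcal C^\eta$, with $H(s)=h$ and $\sup|H-h|$ arbitrarily small,
for which $\sqrt{2n^{1-\gamma}}\,(\IRS_n(s)-\Lambda_a(h))$ does not
converge to any centered law.
\end{theo}

\noindent\textbf{Remarks.}
\begin{enumerate}
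\item The hypothesis $\gamma(1+\eta)>1$ of \cite{BFG} implies \eqref{A}.
The case $m=1$ is the first part of their theorem. The general case is
the second part, whose limiting covariance is thus diagonal.

\item The values $h=0.5$, $\eta=0.55$, $\gamma=0.7$ fall under
Theorem~\ref{th3}, although $\gamma(1+\eta)>1$ and one can have
$\sup H<\eta$. On the other hand, \eqref{B} always holds when
$\eta\ge5/4$.

\item Exponents $\eta>2$ need no separate treatment. If $H$ is twice
continuously differentiable, \eqref{A} is needed only in the last
sentence of Section~\ref{s:mbm}. The CLT then holds for every
$\gamma\in(0,1)$, provided one centers at the average of
$\Lambda_a(H_k)$ over $I(s)$. For constant $H$ this average is
$\Lambda_a(H(s))$. In general it differs from $\Lambda_a(H(s))$ by
$\big(\frac16(\Lambda_a\circ H)''(s)+o(1)\big)n^{-2\gamma}+O(1/n)$, so
no amount of smoothness improves the threshold $\gamma>1/5$.

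\item One may multiply $B(h,t)$ by a smooth factor $\sigma(h)>0$, for
instance to give $B(h,1)$ unit variance. After dividing $U_k$ and
$\widetilde U_k$ by $\sigma(H_k)$, the factor $-\log|\xi|$ in the kernel
of $\zeta_k$ becomes $(\sigma'/\sigma)(H_k)-\log|\xi|$, and all the
estimates keep the same order.
\end{enumerate}

\section{Proofs}\label{s4}

Sections \ref{s:arr} and \ref{s:mbm} contain the whole proof of the CLT.
The last two subsections prove Property~\ref{prop} and
Theorem~\ref{th3}.

\subsection{Proof of the CLT for Gaussian arrays}\label{s:arr}

\begin{lemm}[Gebelein--Arcones inequality]\label{lem:geb}
Let $Y,Z$ be centered, jointly Gaussian vectors of $\R^2$ whose
covariance matrices have all eigenvalues at least $c>0$. Then
$|\cov(\psi(Y),\psi(Z))|\le c^{-2}\,|\E[YZ^\top]|^2$.
\end{lemm}

\begin{proof}
Standardize both vectors and take a singular value decomposition of
their cross-covariance. This writes $Y$ and $Z$ as linear images of
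standard Gaussian vectors $G$ and $G'$, with
$\E[G(G')^\top]=\diag(\theta_1,\theta_2)$ and
$0\le\theta_i\le\min(1,|\E[YZ^\top]|/c)$. The orthonormal Hermite
polynomials $P_\alpha$ on $\R^2$ satisfy
$\E[P_\alpha(G)P_\beta(G')]
=\mathbf 1_{\alpha=\beta}\,\theta_1^{\alpha_1}\theta_2^{\alpha_2}$.
Since $\psi$ is even, the Hermite expansions of $\psi(Y)$ and $\psi(Z)$
have no term of degree one. By the Cauchy--Schwarz inequality and
$|\psi|\le1$, their covariance is at most $\max_i\theta_i^2$ in absolute
value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The series $\Sigma_a^2(h_i)$ converge absolutely by Lemma~\ref{lem:geb}
and \eqref{decay}. We regard $A$ and $T$ as matrices of size $d=2\,\#I$.

\medskip\noindent\emph{Step 1: independent blocks.}
Cut each $I_i$ into consecutive blocks of length
$M=\lfloor N^{1/3}\rfloor$, the last one possibly shorter. Let
$Q_{kl}=T_{kl}$ if $k$ and $l$ lie in the same block, and $Q_{kl}=0$
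otherwise. Then $Q$ is the covariance matrix of a centered Gaussian
array $(Z_k)_{k\in I}$ with independent blocks, each distributed as a
stretch of one of the sequences $(V_k(h_i))_k$.

The block sums of $\psi(Z_k)$ are independent and bounded by
$M=o(\sqrt N)$. On a full block of $I_i$ the sum has variance
$M(\Sigma_a^2(h_i)+o(1))$. Hence $\Sigma_a^2(h_i)\ge0$, and Lindeberg's
theorem gives the conclusion with $Z$ in place of $Y$. It remains to
couple $Y$ and $Z$ so that $\delta_k=\psi(Y_k)-\psi(Z_k)$ satisfies
\begin{equation}\label{goal}
\var\Big(\sum_{k\in I_i}\delta_k\Big)=o(N)\qquad\text{for each }i.
\end{equation}
Each cut separates at most $|j|$ pairs with $k-l=j$. By dominated
convergence,
\[
|T-Q|^2\le CN\sum_{i\le m}\sum_{j\in\ZZ}\min(1,|j|/M)\,
|\Gamma_{h_i}(j)|^2=o(N).
\]
Together with \eqref{HS}, this gives $|A-Q|^2=o(N)$.

\medskip\noindent\emph{Step 2: the coupling.}
Take one standard Gaussian vector $G$ of $\R^d$ and realize
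\[
Y=A^{1/2}G,\qquad Z=Q^{1/2}G,\qquad\text{so that}\qquad
K:=\E[YZ^\top]=A^{1/2}Q^{1/2}.
\]
We claim that
\begin{equation}\label{PS}
\E|Y-Z|^2=|A^{1/2}-Q^{1/2}|^2\le\sqrt d\,|A-Q|,
\qquad|K-Q|\le|A-Q|.
\end{equation}
Let $(e_x)$ and $(f_y)$ be orthonormal eigenbases of $A^{1/2}$ and
$Q^{1/2}$, with eigenvalues $\alpha_x,\beta_y\ge0$. Put
$w_{xy}=\langle e_x,f_y\rangle$, so that $\sum w_{xy}^2=d$. The entries
$\langle e_x,\cdot\,f_y\rangle$ of the matrices $A-Q$,
$A^{1/2}-Q^{1/2}$ and $K-Q$ are respectively
\[
(\alpha_x^2-\beta_y^2)\,w_{xy},\qquad
(\alpha_x-\beta_y)\,w_{xy},\qquad
(\alpha_x-\beta_y)\beta_y\,w_{xy}.
\]
The first bound in \eqref{PS} follows from
$(\alpha-\beta)^2\le|\alpha^2-\beta^2|$ and the Cauchy--Schwarz
inequality. The second follows from
$|\alpha-\beta|\,\beta\le|\alpha^2-\beta^2|$.

\medskip\noindent\emph{Step 3: proof of \eqref{goal}.}
The $Z_k$ have uniformly bounded densities. By \eqref{lip}, for every
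$\varepsilon>0$,
\[
\sum_{k\in I}\E\delta_k^2
\le\sum_{k\in I}\mathbb P(|Z_k|\le\varepsilon)
+C\varepsilon^{-2}\,\E|Y-Z|^2
\le C\varepsilon^2N+\varepsilon^{-2}o(N),
\]
where we used the first bound in \eqref{PS}. Thus
$\sum_k\E\delta_k^2=o(N)$. Next, the first condition in \eqref{HS}
allows us to apply Lemma~\ref{lem:geb} with a fixed $c$ for $n$ large,
and
\[
|\cov(\delta_k,\delta_l)|\le
C\big(|A_{kl}|^2+|K_{kl}|^2+|K_{lk}|^2+|Q_{kl}|^2\big).
\]
Fix an integer $J$. Use this bound when $|k-l|>J$, and the bound
$\frac12(\E\delta_k^2+\E\delta_l^2)$ otherwise. Both $A$ and $K$ are
within $|A-Q|$ of $Q$, so
\[
\var\Big(\sum_{k\in I_i}\delta_k\Big)\le
(2J+1)\sum_{k\in I}\E\delta_k^2+C|A-Q|^2
+CN\sum_{|j|>J}|\Gamma_{h_i}(j)|^2 .
\]
Divide by $N$, let $n\to\infty$, and then let $J\to\infty$. This proves
\eqref{goal}.
\end{proof}

\subsection{Proof of the CLT for mBm}\label{s:mbm}

From now on $N=2n^{1-\gamma}$, $I_i=I(s_i)$ and $I=\bigcup_iI_i$. Fix
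$\bar h$ with $\max_ih_i<\bar h<\min(1,p-1/4)$. For $n$ large the $I_i$
are disjoint. Also $H_k\le\bar h$ on $I$, because $H_k\to h_i$ uniformly
on $I_i$.

\begin{lemm}[Localization]\label{lem:loc}
Assume \eqref{A}. Uniformly in $k,l\in I$,
\[
\E[\widetilde U_k\widetilde U_l^\top]
=\Gamma_{(H_k+H_l)/2}(k-l)+o(N^{-1/2}).
\]
If moreover $\max_ih_i<\eta$ and $\max_{k\in I}|b_k|=O(N^{-1/4})$, then,
uniformly in $k,l\in I$,
\[
\E[U_kU_l^\top]
=\Gamma_{(H_k+H_l)/2}(k-l)+b_kb_l^\top\,\E[\zeta_k\zeta_l]+o(N^{-1/2}).
\]
\end{lemm}

\begin{proof}
We have $(1-\gamma)/2<\mu$. This is trivial if $\mu=1$, and follows from
\eqref{A} otherwise. Hence $n^{-\mu}\log^2n=o(N^{-1/2})$, and the first
claim follows from \eqref{covV} and \eqref{freeze2}.

For the second claim, $H_k\le\mu$ on $I$ for $n$ large, so the error in
\eqref{freeze} is also $o(N^{-1/2})$. Since $V_k(H_k)$ and $b_k\zeta_k$
are bounded in $L^2(\Omega)$, only the cross terms between them remain
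to be estimated. Multiplying the kernels, and splitting the integral at
$\xi=1$ and $\xi=n$, we get
\[
\big|\E[V_k(H_k)\zeta_l]\big|
\le Cn^{H_k}\int_0^\infty
\frac{\min(1,\xi/n)^p\,\min(1,\xi)\,|\log\xi|}{\xi^{H_k+H_l+1}}\,d\xi
\le C\big(n^{H_k-p}+n^{-H_l}\big)\log^2n .
\]
Now $n^{H_k-p}\le n^{-1/4}$ and $n^{-H_l}|b_l|=|D_lH|\le Cn^{-\mu}$.
Therefore
\[
|b_l|\,\big|\E[V_k(H_k)\zeta_l]\big|
\le C\big(N^{-1/4}n^{-1/4}+n^{-\mu}\big)\log^2n=o(N^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Take $Y_k=\widetilde U_k$ in case i) and $Y_k=U_k$ in case ii). Taylor's
formula gives $|b_k|\le Cn^{H_k-\min(\eta,p)}$. In case ii) this is
$o(N^{-1/4})$ uniformly on $I$, by \eqref{B} and $p-h_i>1/4$. So in both
cases Lemma~\ref{lem:loc} gives, uniformly in $k,l\in I$,
\begin{equation}\label{Akl}
A_{kl}=\E[Y_kY_l^\top]=\Gamma_{(H_k+H_l)/2}(k-l)+o(N^{-1/2}).
\end{equation}
This implies the first condition in \eqref{HS}. As there are $O(N^2)$
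pairs $(k,l)$, it also implies
\[
\frac1N\sum_{k,l\in I}|A_{kl}-T_{kl}|^2\le o(1)+C\sum_{j\in\ZZ}\
\max_{k,l\in I,\ k-l=j}\big|\Gamma_{(H_k+H_l)/2}(j)-T_{kl}\big|^2,
\]
an empty maximum being zero. For fixed $j$ and $n$ large, two indices at
lag $j$ lie in the same window, so the $j$th term tends to $0$ by
continuity of $h\mapsto\Gamma_h(j)$. By \eqref{decay} this term is at
most $C(1+|j|)^{4(\bar h-p)}$, which is summable. Thus \eqref{HS} holds,
and Theorem~\ref{th1} gives the CLT for the statistics centered at their
means.

Finally, \eqref{Akl} and the smoothness of $\Phi$ give
$\E\psi(Y_k)=\Lambda_a(H_k)+o(N^{-1/2})$, uniformly on $I$. Since
$\Lambda_a\circ H\in\mathcal C^\eta$, and $t_k-s_i$ has average $O(1/n)$
over $I_i$, we have
\[
\frac1{\#I_i}\sum_{k\in I_i}\Lambda_a(H_k)
=\Lambda_a(h_i)+O(n^{-\gamma\eta}+n^{-1}).
\]
Condition \eqref{A} reads $\gamma\eta>(1-\gamma)/2$, so this error is
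$o(N^{-1/2})$.
\end{proof}

\subsection{Proof of Property \ref{prop}}

Consider a centered Gaussian pair with equal variances and correlation
$r$. Its sum and its difference are independent, and
$|x_1|+|x_2|=\max(|x_1+x_2|,|x_1-x_2|)$. So the value of $\psi$ at this
pair is distributed as $\min(1,\kappa|\tau|)$, where $\tau$ is a
standard Cauchy variable and $\kappa=\sqrt{(1+r)/(1-r)}$. Its mean is
\[
\frac2\pi\arctan\kappa+\frac\kappa\pi\log(1+\kappa^{-2})=\Lambda_0(r),
\]
whose derivative in $\kappa$ is $\pi^{-1}\log(1+\kappa^{-2})>0$.

It remains to show that $\rho_a$ is strictly increasing. For $x>1$ let
$F_x(u)=\sum_{j\in\ZZ}|u+2\pi j|^{-x}$. Then $\rho_a(h)$ is the mean of
$\cos u$ under the law on $(0,\pi)$ with density proportional to
$|g|^2F_{2h+1}$. Since $x\mapsto F_x(u)$ is log-convex, the ratio
$F_x''/F_x=x(x+1)F_{x+2}/F_x$ is strictly increasing in $x$. For $y>x$,
the Wronskian $F_y'F_x-F_yF_x'$ is therefore strictly increasing in $u$.
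It vanishes at $u=\pi$ by symmetry, so it is negative on $(0,\pi)$. Thus
$F_y/F_x$ is strictly decreasing there, as is the cosine. Two such
functions have positive covariance, so reweighting the law by $F_y/F_x$
strictly increases the mean of $\cos u$. \qed

\subsection{Proof of sharpness}

We prove Theorem~\ref{th3} by letting $H$ oscillate at the sampling
frequency along a subsequence. Increasing $\eta$ preserves \eqref{A} and
shrinks $\mathcal C^\eta$, so we may assume $\eta=h+(1-\gamma)/4$. Let
$\chi$ be a nonzero smooth function supported in $(1/2,1)$. Choose
integers $n_j$ with $n_1$ large, $(n_{j+1}/n_j)^\gamma\ge2$ and
$n_{j+1}/n_j\to\infty$. Put
\[
H=h+\sum_{j\ge1}\varphi_j,\qquad
\varphi_j(t)=n_j^{-\eta}\,\chi\big(n_j^\gamma(t-s)\big)\cos(\pi n_jt).
\]
We have $|\varphi_j^{(q)}|\le Cn_j^{q-\eta}$ for $q=0,1,2$, so the
$\varphi_j$ are bounded in $\mathcal C^\eta$. Their supports are
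disjoint, so at most two of them contribute to a given increment of $H$
(or of $H'$, when $\eta>1$). Hence $H\in\mathcal C^\eta$. Also $H(s)=h$
and $\sup|H-h|\le Cn_1^{-\eta}$.

Let $n=n_j\to\infty$. At the sampling times involved in $\IRS_n(s)$, the
terms of index less than $j$ vanish, and those of index greater than $j$
add up to $o(n^{-\eta})$. Put $v=(1,-1)$ and
$\chi_k=\chi(n^\gamma(t_k-s))$. Uniformly in $k\in I(s)$,
\[
H_k-h=O(n^{-\eta})=o(N^{-1/2}),\qquad
b_k=n^{-(1-\gamma)/4}\big((-1)^kg(\pi)\chi_k\,v+o(1)\big),
\]
where $g(\pi)=(-2)^p$. So Lemma~\ref{lem:loc} applies. With
\eqref{decay}, it shows that $A_{kl}=\E[U_kU_l^\top]$ satisfies
\[
\sum_{k,l\in I(s)}|A_{kl}|^2=O(N),\qquad
A_{kk}=\Gamma_h(0)+cN^{-1/2}\chi_k^2\,vv^\top+o(N^{-1/2}),
\]
with $c=\sqrt2\,4^p\,\|\dot B(h,s)\|_2^2>0$.

Let $S_n=\sqrt N\,(\IRS_n(s)-\Lambda_a(h))$. By these estimates and
Lemma~\ref{lem:geb}, $S_{n_j}$ has bounded variance. By
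Property~\ref{prop}, the function
\[
x\longmapsto\Phi\big(\Gamma_h(0)+x\,vv^\top\big)
=\Lambda_0\Big(\frac{r_h(1)-x}{r_h(0)+x}\Big)
\]
has a derivative $-c'<0$ at $x=0$. The expansion of $A_{kk}$ and a
Riemann sum then give
\[
\E S_{n_j}\longrightarrow-\frac{cc'}2\int_\R\chi^2<0 .
\]
Thus $(S_{n_j})$ is bounded in $L^2(\Omega)$, hence uniformly
integrable, and each of its limit laws has a strictly negative mean.
\qed

\end{document}
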